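\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ic}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{\bf Penalty-Based Safe Feedback with Full-Measure\\
Region of Attraction under Second-Order Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
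This paper studies the penalty-based safe controller of Mestres and
Cort\'es for control-affine systems with a $C^2$ control Lyapunov
function (CLF) and a $C^2$ strict control barrier function (CBF). Its
known region of attraction is a sublevel set of the CLF in which the two
functions are compatible everywhere. We require compatibility only on an
upper and a lower level of the CLF. On each level in between, we ask for
a weaker inequality that trades incompatibility against curvature. For
small penalty parameter, the same controller then steers almost every
safe state below the upper level into the lower sublevel set, and all but
an exponentially small volume of them within a fixed time. A further
local condition gives convergence to the origin. With a state-dependent
weight in the cost, one tangential input direction of negative curvature
at each incompatible point suffices. Up to borderline cases, this
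pointwise condition characterizes when some weight recovers the
integrated CLF inequality in measure. For fully actuated systems with
nondegenerate boundary critical points, the unweighted controller
attracts almost every state exactly when the CLF has no constrained local
minimizer between the two levels. Three examples illustrate the results.
\end{abstract}

\section{Introduction}

A safe stabilizing controller has to drive the state to an equilibrium
without letting it leave a prescribed set. Control Lyapunov functions
(CLFs) and control barrier functions (CBFs) turn these requirements into
two inequalities on the input. At some states, called incompatible, no
input satisfies both. Such states cannot be avoided around a bounded
obstacle, and an argument based on the decrease of the CLF stops at the
first level that contains one. Yet in simulations most trajectories often
pass them without difficulty. Our aim is to identify conditions under
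which this can be proved, for nonlinear and possibly underactuated
systems of any dimension.

\subsubsection*{Literature Review}
CLFs~\cite{Sontag} and CBFs~\cite{Ames} are commonly combined in a
quadratic program (QP), whose closed loop can have undesired
equilibria~\cite{RAT,TD}. The closest work to ours is that of Mestres and
Cort\'es~\cite{MC}. They enforce the CBF inequality and penalize the CLF
inequality. Their main result~\cite[Theorem 5.3]{MC} states that, for
small penalty parameter, the safe part of a sublevel set without
incompatible points is attracted to a given neighborhood of the origin.
Inner estimates of the region of attraction for other QPs appear
in~\cite{CD,LCM}. Later constructions assume compatibility throughout the
safe set~\cite{OCAC} or only on its boundary~\cite{QFL,LF}, and
\cite{MCconv} discusses the obstruction caused by bounded obstacles.

A second line of work accepts undesired equilibria and analyzes them.
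The paper~\cite{RA} gives second-order conditions for their instability.
These imply convergence from almost every state only if other attractors,
such as limit cycles, are excluded separately. For safety filters,
\cite{MCDC} excludes limit cycles in the plane by tuning the barrier gain,
analyzes planar linear systems globally, and shows that cycles occur in
dimension three. Linear systems with affine barriers are treated
in~\cite{MMA}, and exact regions of attraction for planar linear systems
in~\cite{Kiss}. Curvature conditions that exclude spurious minima are also
familiar from navigation functions~\cite{KR,PKR}.

Our main tool is Rantzer's idea~\cite{Rantzer} of proving convergence from
almost every state by exhibiting a measure that the flow expands. It has
been used for safe control by designing the feedback from a
density~\cite{ZNV,MNV}. Here the feedback is given, and we show that a
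density can be built from the CLF.

\subsubsection*{Statement of Contributions}
We consider a $C^2$ CLF, a $C^2$ strict CBF, a $C^1$ input matrix, and two
levels of the CLF that contain no incompatible point. Our first
contribution, Theorem~\ref{thm:main}, extends \cite[Theorem 5.3]{MC} to
the case of incompatible points between these levels, without changing
the controller. Under a level-by-level curvature inequality, almost every
state is attracted, and the volume of the remaining states decays
exponentially. The incompatible points may form a continuum, and safety
may force the CLF to increase at them. No knowledge of the equilibria or
cycles of the closed loop is needed. Corollary~\ref{cor:origin} gives
conditions for convergence to the origin itself.

Our second contribution, Theorem~\ref{thm:weight}, shows that a weight in
the cost reduces the hypothesis to a pointwise one: negative curvature in
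one tangential input direction at each incompatible point. The integrated
CLF inequality then holds up to an error with exponentially small tail.
Conversely, no weight achieves this if the pointwise condition fails
strictly. Our third contribution, Theorem~\ref{thm:full}, is a necessary
and sufficient condition for almost everywhere attraction by the
unweighted controller, under full actuation and nondegeneracy.

Compared with~\cite{MC}, we use more smoothness and a strict CBF, and our
thresholds on the penalty parameter come from compactness rather than
from a formula.

\section{Preliminaries on CLFs and CBFs}

We fix here the setting of the paper.\footnote{We write $|\cdot|$ for the
Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and
$\|\cdot\|_*$ for the sum of the singular values. Thus
$\|A\|\le\|A\|_*$, and $|\tr(PA)|\le\|A\|_*$ for every orthogonal
projector $P$. Lebesgue measure is $\vol$, and ``null'' and ``almost
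every'' refer to it. For a scalar function $\varphi$ we set
$L_f\varphi=\nabla\varphi^Tf$, $L_g\varphi=g^T\nabla\varphi\in\real^m$ and
$L_g^2\varphi=D(L_g\varphi)\,g\in\real^{m\times m}$. The last matrix need
not be symmetric. The columns of $g$ are $g_1,\dots,g_m$.}
The system is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\real^n,\quad u\in\real^m,
\end{equation}
with $f(0)=0$. The safe set $\Cc=\{h\ge0\}$ contains the origin. Given a
positive definite function $V$, a continuous rate $W\ge0$, and a strictly
increasing $\alpha:\real\to\real$ with $\alpha(0)=0$, put
\[
a=L_gV,\qquad b=L_gh,\qquad k=L_fh+\alpha(h),
\]
and, for $s>0$,
\[
K_s=\{x\in\Cc:V(x)\le s\},\qquad \Sigma_s=\{x\in\Cc:V(x)=s\}.
\]
The following assumption is in force throughout.

\begin{assumption}[CLF and strict CBF]\label{as}
The functions $f$ and $\alpha$ are locally Lipschitz, $g$ is $C^1$, $V$
and $h$ are $C^2$, and each $K_s$ is compact. At every
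$x\in\Cc\setminus\{0\}$ with $a=0$ one has $L_fV+W<0$. At every $x\in\Cc$
with $b=0$ one has $k>0$.
\end{assumption}

Strictness of the CBF is the usual condition for Lipschitz continuity of
QP controllers~\cite{Jankovic,MCDC}. The choice $W=0$ is allowed, and it
gives the weakest hypotheses in our results on attraction.

\begin{definition}[Compatibility]
A point $x\in\Cc\setminus\{0\}$ is \textbf{compatible} if some
$u\in\real^m$ satisfies $L_fV+W+a^Tu<0$ and $k+b^Tu>0$ at $x$. The other
points of $\Cc\setminus\{0\}$ form the \textbf{incompatible set} $\Ic$. A
level $s>0$ is \textbf{clear} if $\Sigma_s\cap\Ic=\emptyset$.
\end{definition}

For $\lambda\in\real$, define
\[
B(x,\lambda)=L_fV+W-\lambda k,\qquad
H(x,\lambda)=L_g^2V-\lambda L_g^2h .
\]
Where $b\ne0$, let $\lambda(x)=a^Tb/|b|^2$ and $\Pi(x)=I-bb^T/|b|^2$, and
abbreviate
\[
B(x)=B(x,\lambda(x)),\qquad H(x)=H(x,\lambda(x)),\qquad
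\tau(x)=\tr\big(\Pi(x)H(x)\big).
\]
We call $x$ \textbf{aligned} if $b\ne0$ and $a=\lambda b$ with
$\lambda>0$. The next fact is the strict version of
\cite[Lemma 5.2]{MC}; see also~\cite{Xu}.

\begin{lemma}[Incompatible points]\label{lem:I}
A point $x\in\Cc\setminus\{0\}$ belongs to $\Ic$ if and only if it is
aligned and $B(x)\ge0$.
\end{lemma}
\begin{proof}
If $a=0$ or $b=0$, then by Assumption~\ref{as} one inequality holds for
all $u$ and the other is solvable. Otherwise they define two open
half-spaces, which meet unless $x$ is aligned. At an aligned point they
read $-k<b^Tu<-(L_fV+W)/\lambda$, which is solvable exactly when
$B(x)<0$.
\end{proof}

In~\cite{MC} the inequalities are nonstrict and the rate $W_0$ is positive
away from the origin. A point that is compatible in that sense is
compatible in ours for any $W\le W_0/2$, since $B(x)\le W-W_0<0$ if it is
aligned.

\section{Problem Statement}

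For a penalty parameter $\epsilon>0$, the controller of~\cite{MC} is
\begin{equation}\label{eq:qp}
u_\epsilon(x)=\arg\min_{u\in\real^m}\ \frac12|u|^2
+\frac1\epsilon\big(L_fV+W+a^Tu\big)
\quad\text{s.t.}\quad k+b^Tu\ge0 .
\end{equation}
We write $F=f+gu_\epsilon$ for the closed-loop vector field, $\phi_t$ for
its flow, and $\dot V=L_FV$. All three depend on $\epsilon$. For levels
$0<r<\nu$, let
\[
A=\{x\in\Cc:r\le V(x)\le\nu\}.
\]
A point of $K_\nu$ is \textbf{attracted} if its trajectory eventually
stays in $\Cc\cap\{V<r\}$. In these terms, \cite[Theorem 5.3]{MC} says
that all points of $K_\nu$ are attracted for small $\epsilon$, provided
that $K_\nu$ has no incompatible point. Without that hypothesis there may
be an equilibrium in $A$ for every $\epsilon$
(cf.\ Section~\ref{sec:planar}), so a null set of exceptions has to be
allowed.

\begin{problem}\label{pb}
Let $r<\nu$ be clear levels, with $A\cap\Ic$ possibly nonempty. Find
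conditions on $f,g,V,h$, not involving closed-loop trajectories, under
which almost every point of $K_\nu$ is attracted for all sufficiently
small $\epsilon$.
\end{problem}

\section{Volume Expansion under the QP with Penalty}

This section compares the rate of change of $V$ with the rate at which the
closed loop expands volume. We first rewrite the closed form of
\cite[Proposition 4.1]{MC} in terms of the multiplier. On the open set
$\Omega=\{b\ne0\}\cup\{k>0\}$, which contains $\Cc$, define
\[
\ell=\frac{\max\{0,\,a^Tb-\epsilon k\}}{|b|^2}\quad
(\ell=0\text{ if }b=0),\qquad p=a-\ell b .
\]

\begin{lemma}[Closed form]\label{lem:closed}
On $\Omega$, $u_\epsilon=-p/\epsilon$. The functions $\ell$ and
$u_\epsilon$ are locally Lipschitz, $\Cc$ is forward invariant, and
\begin{equation}\label{eq:Vdot}
\dot V+W=B(x,\ell)-\frac{|p|^2}{\epsilon}.
\end{equation}
Where $\ell>0$, one has $b^Tp=\epsilon k$, $\dot h=-\alpha(h)$, and, with
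$q=\Pi a$ and $F_0=f-k\,gb/|b|^2$,
\begin{equation}\label{eq:active}
F=F_0-\frac{gq}{\epsilon},\qquad \dot V+W=B(x)-\frac{|q|^2}{\epsilon}.
\end{equation}
\end{lemma}
\begin{proof}
The input $-p/\epsilon$ and the multiplier $\ell/\epsilon$ satisfy the KKT
conditions of~\eqref{eq:qp}. The function $\ell$ is locally Lipschitz
where $b\ne0$. It vanishes near any point of $\Omega$ with $b=0$, because
$a^Tb-\epsilon k<0$ there. Invariance follows from
$\dot h\ge-\alpha(h)$ on $\Omega$. If $\ell>0$ the constraint is active,
that is, $b^Tp=\epsilon k$. Hence $a^Tp=|p|^2+\epsilon\ell k$ in all
cases, which gives~\eqref{eq:Vdot}. For $\ell>0$ we also have
$p=q+\epsilon kb/|b|^2$, which gives~\eqref{eq:active}.
\end{proof}

At an aligned point, $B$ measures the incompatibility, while
$-\tau/\epsilon$ will turn out to be the leading term of $\dv F$. The next
notion trades one against the other at a rate $\theta$. Let
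\[
\beta_V(x,\theta)=L_fV+W+\theta\|L_g^2V\|_*,\qquad
\beta_h(x,\theta)=k-\theta\|L_g^2h\|_* .
\]

\begin{definition}[$\theta$-compatibility]\label{def:theta}
Given $\theta\ge0$, a point $x\in\real^n$ is
\textbf{$\theta$-compatible} if
\begin{enumerate}
\item $\beta_V(x,\theta)<0$ in case $a(x)=0$;
\item $\beta_h(x,\theta)>0$ in case $b(x)=0$;
\item $B(x)+\theta\,\tau(x)<0$ in case $x$ is aligned.
\end{enumerate}
A level $s>0$ is \textbf{admissible} if, for some $\theta\ge0$, all points
of $\Sigma_s$ are $\theta$-compatible.
\end{definition}

By Lemma~\ref{lem:I}, a point of $\Cc\setminus\{0\}$ is $0$-compatible
exactly when it is compatible. Every clear level is therefore admissible.

\begin{lemma}[Persistence of $\theta$-compatibility]\label{lem:limit}
Let $x$ be $\theta$-compatible, and let $(x_j,\theta_j)\to(x,\theta)$ with
$\theta_j\ge0$. Let $\ell_j\ge0$ be a sequence that is bounded if
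$b(x)\ne0$. Let $P_j$ be orthogonal projectors such that $b(x_j)\neq0$ and
$P_j=\Pi(x_j)$ whenever $\ell_j>0$. Then
\[
E_j=B(x_j,\ell_j)+\theta_j\tr\big(P_jH(x_j,\ell_j)\big)
\]
is bounded above. If $p_j=a(x_j)-\ell_jb(x_j)\to0$, then
$\limsup_jE_j<0$. Moreover, the set of pairs $(x,\theta)$ such that $x$ is
$\theta$-compatible is open in $\real^n\times[0,\infty)$.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:Ebound}
E_j\le\beta_V(x_j,\theta_j)-\ell_j\beta_h(x_j,\theta_j).
\end{equation}
\textbf{Case 1: $b(x)\ne0$.} Since $\ell_j$ is bounded, so is $E_j$. If
$p_j\to0$, then $\ell_j\to\lambda(x)\ge0$ and $a(x)=\lambda(x)b(x)$. For
$\lambda(x)=0$, the claim follows from~\eqref{eq:Ebound} and (i). For
$\lambda(x)>0$, we get $E_j\to B(x)+\theta\tau(x)$, which is negative by
(iii).

\noindent\textbf{Case 2: $b(x)=0$.} By (ii), $\beta_h(x_j,\theta_j)$ has a
positive limit. Thus $E_j\le\beta_V(x_j,\theta_j)$ for large $j$, and this
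bound converges. If $a(x)=0$, its limit is negative by (i). If $a(x)\ne0$
and $p_j\to0$, then $\ell_j\to\infty$, so $E_j\to-\infty$
by~\eqref{eq:Ebound}.

For openness, suppose that infinitely many $(x_j,\theta_j)$ violate the
same item of Definition~\ref{def:theta}. If it is (i) or (ii), then
$(x,\theta)$ violates it by continuity. If it is (iii), take
$\ell_j=\lambda(x_j)$ along this subsequence. Then $p_j=0$ and $E_j\ge0$,
contrary to what we just proved.
\end{proof}

In particular, $\Ic\cap A$ is compact, and the clear levels form an open
set. Also, the points of a compact set of compatible points are all
$\theta$-compatible for small $\theta>0$. The next estimate is the basis
of our analysis. It holds across the switching surface of the QP and near
the points where $b$ vanishes.

\begin{proposition}[Decrease of $V$ or expansion of volume]\label{prop:key}
Let $Q\subset\real^n$ be compact and $\theta:Q\to[0,\infty)$ continuous,
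and suppose that each $x\in Q$ is $\theta(x)$-compatible. Then there are
$c,\bar\epsilon>0$ such that, for $0<\epsilon<\bar\epsilon$,
\begin{equation}\label{eq:key}
\dot V+W+c\le\epsilon\,\theta\,\dv F\qquad\text{almost everywhere on }Q .
\end{equation}
If $\theta\equiv0$, then $\dot V+W\le-c$ everywhere on $Q$.
\end{proposition}
\begin{proof}
By (ii), $Q\subset\Omega$. By Rademacher's theorem, $f$, $k$ and $\ell$
are differentiable at almost every point of $Q$. At such a point
$Dp\,g=H(x,\ell)-b\,(L_g\ell)^T$, and so
\[
-\epsilon\dv F=-\epsilon\dv f+\sum_{i=1}^mp_i\dv g_i
+\tr H(x,\ell)-b^TL_g\ell .
\]
If $\ell=0$ at the point, then $\nabla\ell=0$, because $\ell\ge0$. If
$\ell>0$, the identity $b^Tp=\epsilon k$ holds nearby. Its derivative in
the direction $gb$ gives
\[
|b|^2\,b^TL_g\ell=b^TH(x,\ell)b+p^T(L_g^2h)b-\epsilon\,b^TL_gk .
\]
Let $P=\Pi$ where $\ell>0$, and $P=I$ elsewhere. For a constant $L$
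independent of $\epsilon$, we conclude that almost everywhere on $Q$
\[
-\epsilon\dv F\le\tr\big(PH(x,\ell)\big)+e,\qquad
e:=L(\epsilon+|p|)+\mathbf 1_{\{\ell>0\}}
\frac{\|L_g^2h\|_*|p|+L\epsilon}{|b|}.
\]
By~\eqref{eq:Vdot}, both claims follow if the function
\[
U_\epsilon=B(x,\ell)+\theta\tr\big(PH(x,\ell)\big)
+\theta e-\frac{|p|^2}{\epsilon},
\]
which is defined on all of $Q$, is at most $-c$ for some $c>0$ and all
small $\epsilon$.

Suppose it is not. Then there are $\epsilon_j\to0$ and $x_j\to x$ in $Q$
with $U_{\epsilon_j}(x_j)\ge-1/j$. From now on, the index $j$ denotes
evaluation at $(x_j,\epsilon_j)$. We claim that, for some $\eta,L'>0$ and
all large $j$,
\begin{equation}\label{eq:rem}
\theta_je_j-\frac{|p_j|^2}{\epsilon_j}
\le-2\eta\frac{|p_j|^2}{\epsilon_j}+L'(\epsilon_j+|p_j|).
\end{equation}
If $b(x)\ne0$, this holds with $\eta=1/2$, and $\ell_j$ is bounded. If
$b(x)=0$, then (ii) gives $k(x)>0$ and an $\eta\in(0,1/2)$ with
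$\theta_j\|L_g^2h(x_j)\|_*\le(1-2\eta)k_j$ for large $j$. Whenever
$\ell_j>0$, the identity $b_j^Tp_j=\epsilon_jk_j$ yields
$1/|b_j|\le|p_j|/(\epsilon_jk_j)$. The last term of $e_j$, multiplied by
$\theta_j$, is thus at most
$(1-2\eta)|p_j|^2/\epsilon_j+\theta_jL|p_j|/k_j$. This
proves~\eqref{eq:rem}.

Since $L'|p_j|\le\eta|p_j|^2/\epsilon_j+L'^2\epsilon_j/(4\eta)$, we obtain
\[
-\frac1j\le E_j-\eta\frac{|p_j|^2}{\epsilon_j}+O(\epsilon_j),
\]
with $E_j$ as in Lemma~\ref{lem:limit}. As $E_j$ is bounded above, this
forces $p_j\to0$. The lemma then gives $\limsup_jE_j<0$, which contradicts
the last display.
\end{proof}

For constant $\theta>0$, \eqref{eq:key} implies
$\dv(e^{-V/(\theta\epsilon)}F)>0$ almost everywhere on $Q$. This is the
density condition of~\cite{Rantzer}. Since $F$ is only Lipschitz, we
record the form of Liouville's formula that we use.

\begin{lemma}[Liouville inequality]\label{lem:liouville}
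Let $O\subset\Omega$ be open and $\psi:O\to\real$ continuous, with
$\dv F\ge\psi$ almost everywhere on $O$. Let $X$ be a compact set whose
trajectories stay in $O$ during $[0,t]$. Then
\[
\int_X\exp\Big(\int_0^t\psi(\phi_{t'}(x))\,dt'\Big)dx\le\vol\phi_t(X).
\]
\end{lemma}
\begin{proof}
These trajectories fill a compact subset of $O$. On a neighborhood of it,
convolve $F$ and $\psi$ with a nonnegative mollifier of radius $\delta$.
The resulting smooth $F^\delta,\psi^\delta$ converge uniformly to
$F,\psi$ and satisfy $\dv F^\delta\ge\psi^\delta$. By Gr\"onwall's
inequality, the flow $\phi^\delta$ of $F^\delta$ converges to $\phi$
uniformly on $[0,t]\times X$. The classical Liouville formula gives the
claim for $\psi^\delta$ and $\phi^\delta$. As $\delta\to0$, the left-hand
sides converge. The sets $\phi_t^\delta(X)$ eventually lie in any
neighborhood of the compact set $\phi_t(X)$, so
$\limsup_{\delta\to0}\vol\phi_t^\delta(X)\le\vol\phi_t(X)$.
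\end{proof}

\section{Analysis of the Region of Attraction}

We now address Problem~\ref{pb}. We treat the controller~\eqref{eq:qp}
first, then add a weight to its cost, and finally specialize to full
actuation. Throughout the section,
\[
X_t=\{x\in A:\phi_{t'}(x)\in A\text{ for all }t'\in[0,t]\}.
\]

\subsection{Attraction in the Presence of Incompatible Points}

\begin{theorem}[Full-measure region of attraction]\label{thm:main}
Let Assumption~\ref{as} hold. Let $r<\nu$ be clear levels, and suppose
that every level in $[r,\nu]$ is admissible. Then there are
$\bar\epsilon,\gamma,t_*>0$ such that, for every
$\epsilon\in(0,\bar\epsilon)$, the closed loop under $u_\epsilon$ has the
following properties.
\begin{enumerate}
\item The sets $K_\nu$, $K_r$ and $\Cc\cap\{V<r\}$ are forward invariant,
and $K_r$ is asymptotically stable relative to $\Cc$.
\item For all $t\ge0$,
\[
\vol\{x\in K_\nu:V(\phi_t(x))\ge r\}
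\le\vol(K_\nu)\,e^{-\gamma(t-t_*)/\epsilon}.
\]
In particular, all points of $K_\nu$ outside a compact null set are
attracted.
\item If $A\cap\Ic=\emptyset$, then $V(\phi_t(x))<r$ for all $x\in K_\nu$
and $t>t_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $r'>r$ such that all levels in $[r,r']$ are clear.
Proposition~\ref{prop:key} with $\theta\equiv0$ gives $\dot V<0$ on
$\Sigma_\nu\cup\{x\in\Cc:r\le V\le r'\}$ for small $\epsilon$. Together
with the invariance of $\Cc$, this proves (i). It also shows that the set
in (ii) is $X_t$. These sets are compact and decrease with $t$. If
$A\cap\Ic=\emptyset$, the same proposition gives $\dot V\le-c$ on $A$, and
(iii) holds for any $t_*\ge(\nu-r)/c$.

We turn to (ii). Let $s\in[r,\nu]$. By admissibility,
Lemma~\ref{lem:limit} and compactness of $A$, there are $\theta_s>0$ and
an open interval $J_s\ni s$ such that all $x\in A$ with $V(x)\in J_s$ are
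$\theta_s$-compatible. Average the numbers $\theta_s$ with a partition of
unity subordinate to a finite subcover of $[r,\nu]$. This yields a
continuous $\vartheta:[r,\nu]\to(0,\infty)$, which we extend continuously
to $\real$ by constants. The inequalities of Definition~\ref{def:theta}
are affine in $\theta$, so each $x\in A$ is $\vartheta(V(x))$-compatible.
By Lemma~\ref{lem:limit}, this remains true on a compact neighborhood $Q$
of $A$ in $\real^n$.

For small $\epsilon$, Proposition~\ref{prop:key} gives
$\dv F\ge\psi:=(\dot V+W+c)/(\epsilon\vartheta(V))$ almost everywhere on
$Q$. The function $\psi$ is continuous. Lemma~\ref{lem:liouville}, applied
to $X_t$ in the interior of $Q$, yields
\begin{equation}\label{eq:moment}
\int_{X_t}\exp\Big(\frac1\epsilon\int_0^t
\frac{\dot V+W+c}{\vartheta(V)}(\phi_{t'}(x))\,dt'\Big)dx\le\vol K_\nu .
\end{equation}
For $x\in X_t$, the inner integral is at least
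\[
\int_{V(x)}^{V(\phi_t(x))}\frac{ds}{\vartheta(s)}+\frac{ct}{\max\vartheta}
\ge\gamma(t-t_*),
\]
where $\gamma=c/\max\vartheta$ and $t_*$ is any number with
$\gamma t_*\ge\int_r^\nu ds/\vartheta(s)$. This proves the volume bound.
The points that are not attracted form the compact set $\bigcap_tX_t$,
which is therefore null.
\end{proof}

Under Assumption~\ref{as}, items (i) and (iii) recover the attraction
statement of \cite[Theorem 5.3]{MC}. Item (ii) shows that the equilibria,
cycles and other invariant sets in $A$ together attract only a null set.
We next replace the target $K_r$ by the origin, first with a constant
penalty parameter and then, on the whole safe set, with one that depends
on the level.

\begin{corollary}[Convergence to the origin]\label{cor:origin}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item Suppose that $h(0)>0$ and that, for some $\kappa>0$,
\begin{equation}\label{eq:local}
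L_fV+W<\kappa|a|^2\quad\text{on a punctured neighborhood of }0 .
\end{equation}
Then all small levels are clear. If $\nu$ is clear and all levels in
$(0,\nu]$ are admissible, then for all small $\epsilon$ the origin is
asymptotically stable and its region of attraction contains almost every
point of $K_\nu$.
\item Suppose instead that all levels are admissible, and that there are
arbitrarily small and arbitrarily large clear levels. Then there is a
smooth $\epsilon:(0,\infty)\to(0,\infty)$ such that the feedback
$u_{\epsilon(V(x))}(x)$, which is locally Lipschitz on
$\Omega\setminus\{0\}$, keeps $\Cc$ invariant, makes the origin stable
relative to $\Cc$, and steers almost every point of $\Cc$ to it. Solutions
that reach the origin are stopped there.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) We have $a(0)=0$ and $k(0)>0$. Hence, for all small $r$,
both~\eqref{eq:local} and $2\kappa|a||b|\le k$ hold on
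$K_r\setminus\{0\}$. There, for every $\lambda\ge0$,
\[
\kappa|a|^2\le\kappa|a-\lambda b|^2+2\kappa\lambda|a||b|
\le\kappa|a-\lambda b|^2+\lambda k,
\]
so $B(x,\lambda)<\kappa|a-\lambda b|^2$. By Lemma~\ref{lem:I}, all levels
in $(0,r]$ are clear. By~\eqref{eq:Vdot}, $\dot V<0$ on
$K_r\setminus\{0\}$ for $\epsilon\le1/\kappa$. Since $r$ does not depend
on $\epsilon$, Theorem~\ref{thm:main} completes the argument.

(ii) Choose intervals $[s_j,s_j']$, $j\in\mathbb Z$, of clear levels, with
$s_j<s_j'<s_{j+1}$, $\inf_js_j=0$ and $\sup_js_j=\infty$. On each gap
$[s_j',s_{j+1}]$, let $\epsilon$ be a constant. Take it below the
threshold of Theorem~\ref{thm:main} for that gap, and below the thresholds
of Proposition~\ref{prop:key}, with $\theta\equiv0$, for the two adjacent
bands of clear levels. Interpolate smoothly and monotonically on each
$[s_j,s_j']$.

Every $K_{s_j}$ is then invariant, and every clear band is crossed
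downward in finite time. A trajectory that does not tend to the origin
must thus end up in one gap. At some integer time it lies in the null set
of Theorem~\ref{thm:main}(ii) for that gap. The flow maps are locally
bi-Lipschitz away from the origin, so the initial states of such
trajectories lie in a countable union of null sets.
\end{proof}

\begin{remark}[On the local condition]
Let $f$ be $C^1$ and $W=0$. By Finsler's lemma, \eqref{eq:local} holds if
$x^T\nabla^2V(0)Df(0)x<0$ for all $x\ne0$ with $g(0)^T\nabla^2V(0)x=0$.
In the arXiv version of~\cite{MC}, Corollary 5.4 assumes instead that
$\ker g(0)^T$ lies in the stable subspace of $Df(0)$. We do not use that
hypothesis, because it is not sufficient. It holds for
\[
f=(-x_1+x_2-x_1^3,\ x_2),\quad g=(0,1)^T,\quad
V=\tfrac12x_1^2+\tfrac12(x_2-x_1)^2,\quad h=1-V .
\]
Here $L_fV=-x_1^4$ where $a=0$, and $b=-a$, so Assumption~\ref{as} holds
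and $\Ic=\emptyset$. However, $\det DF(0)=-1$ for every $\epsilon$, so the
origin is a saddle.
\end{remark}

\subsection{A Pointwise Condition for the Weighted QP}

Admissibility couples the points of a level through a common $\theta$. A
weight in the cost removes this coupling. By a \textbf{weight} we mean a
$C^1$ map $R$ from $\real^n$ to the symmetric positive definite
$m\times m$ matrices. The weighted controller $u_{\epsilon,R}$
solves~\eqref{eq:qp} with $u^TR(x)u$ in place of $|u|^2$.

\begin{definition}[Second-order compatibility]
At an aligned point, let
\[
\mu(x)=\min\{v^TH(x)v:\ |v|=1,\ b(x)^Tv=0\},
\]
with $\mu=+\infty$ if $m=1$. A point of $\Cc\setminus\{0\}$ is
\textbf{second-order compatible} if it is compatible, or if it lies in
$\Ic$ and $\mu(x)<0$.
\end{definition}

To measure by how much a trajectory violates the integrated inequality
$\dot V\le-W$ while it is in $A$, define for $x\in A$
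\[
D_t(x)=V(\phi_t(x))-V(x)+\int_0^tW(\phi_{t'}(x))\,dt',\qquad
\Delta_\epsilon(x)=\sup\{D_t(x):t\ge0,\ x\in X_t\}.
\]
In this subsection, $\phi_t$ and $X_t$ refer to $u_{\epsilon,R}$.

\begin{theorem}[Second-order compatibility: sufficiency and
converse]\label{thm:weight}
Let Assumption~\ref{as} hold, and let $r<\nu$ be clear levels.
\begin{enumerate}
\item Suppose that every point of $A$ is second-order compatible. Then
there is a weight $R$, independent of $\epsilon$ and equal to $I$ outside
any prescribed neighborhood of $\Ic\cap A$, such that the conclusions of
Theorem~\ref{thm:main} hold for $u_{\epsilon,R}$. Moreover, there are
$C,\theta>0$ such that, for all small $\epsilon$ and all $\delta>0$,
\begin{equation}\label{eq:tail}
\vol\{x\in A:\Delta_\epsilon(x)>\delta\}\le Ce^{-\delta/(\theta\epsilon)}.
\end{equation}
\item Suppose that $B(z)>0$ and $\mu(z)>0$ at some $z\in\Ic\cap A$. Then,
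for every weight $R$, there are $\delta>0$ and a nonempty open set
$U\subset A$ such that $\Delta_\epsilon\ge\delta$ on $U$ for all small
$\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S=R^{-1}$ and $T=S^{1/2}$, both of class $C^1$. The substitution
$u=Tv$ turns the weighted QP into~\eqref{eq:qp} for the input matrix $gT$.
It replaces $a,b$ by $Ta,Tb$. Hence it preserves Assumption~\ref{as}, the
set of aligned points, the values of $\lambda$ and $B$ at them, and $\Ic$.
At an aligned point, the derivatives of $T$ enter $H$ multiplied by
$a-\lambda b=0$, so $H$ becomes $THT$. The sign of $\mu$ is therefore
preserved, and $\tau$ becomes
\begin{equation}\label{eq:tauR}
\tau_R=\tr\Big(\Big(S-\frac{Sbb^TS}{b^TSb}\Big)H\Big).
\end{equation}

(i) We construct $R$ and a constant $\theta>0$ such that all points of $A$
are $\theta$-compatible for $gT$. If $\Ic\cap A=\emptyset$, take $R=I$ and
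$\theta$ small. Otherwise, for each $z\in\Ic\cap A$, pick $v\perp b(z)$
with $v^TH(z)v<0$. On a small closed ball around $z$, contained in the
prescribed neighborhood, we have $a^Tb>0$, and the $C^1$ function
$w(x)=\Pi(x)v$ satisfies $w^THw<0$. Cover $\Ic\cap A$ by the interiors of
finitely many such balls, with functions $w_i$. Let $\chi_i\ge0$ be smooth
and positive exactly on the interior of the $i$th ball, and set
\[
N=\sum_i\chi_iw_iw_i^T,\qquad \sigma=-\sum_i\chi_i\,w_i^THw_i .
\]
Then $N$ is $C^1$ and positive semidefinite, and $Nb=0$. The function
$\sigma$ is continuous, nonnegative, and positive on $\Ic\cap A$. Let
$\sigma_0=\frac12\min_{\Ic\cap A}\sigma$. The compact set
$A\cap\{\sigma\le\sigma_0\}$ does not meet $\Ic$. Fix $\theta>0$ such that
all its points are $\theta$-compatible for $g$.

Take $S=I+MN$ with $M>0$. A point of $A$ with $a=0$ or $b=0$ lies outside
the closed balls. There $\sigma=0$ and $R=I$ nearby, so items (i) and (ii)
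of Definition~\ref{def:theta} hold for $gT$. Since $Sb=b$,
\eqref{eq:tauR} gives $\tau_R=\tau-M\sigma$. Item (iii) thus holds on
$A\cap\{\sigma\le\sigma_0\}$. The set $\{\sigma\ge\sigma_0\}$ lies in the
closed balls, where $B+\theta\tau$ is bounded, so (iii) holds there too
once $M$ is large.

Theorem~\ref{thm:main} now applies to $gT$, and we may take
$\vartheta\equiv\theta$ in its proof. Inequality~\eqref{eq:moment} becomes
\begin{equation}\label{eq:moment2}
\int_{X_t}e^{(D_t(x)+ct)/(\theta\epsilon)}\,dx\le\vol K_\nu .
\end{equation}
Next, there is $\Lambda\ge0$ with $\dot V+W\le\Lambda$ on $A$ for all
$\epsilon\le1$. Indeed, by~\eqref{eq:Vdot} for $gT$,
$\dot V+W\le L_fV+W$ where $k\ge0$. On the compact set
$A\cap\{k\le0\}$ we have $b\ne0$, so the multiplier $\ell$ is bounded.

If $\Delta_\epsilon(x)>\delta$, then $x\in X_t$ and $D_t(x)>\delta$ for
some $t$. With $j=\lfloor t/\epsilon\rfloor$, we get $x\in X_{j\epsilon}$
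and $D_{j\epsilon}(x)>\delta-\Lambda\epsilon$. Markov's inequality
and~\eqref{eq:moment2} give
\[
\vol\{\Delta_\epsilon>\delta\}\le
\vol(K_\nu)\,e^{\Lambda/\theta}e^{-\delta/(\theta\epsilon)}
\sum_{j\ge0}e^{-cj/\theta},
\]
which is~\eqref{eq:tail}.

(ii) By the first paragraph, we may assume $R=I$. Since $r$ and $\nu$ are
clear, $r<V(z)<\nu$. Choose $\beta,\mu_0>0$ and a closed ball $\mathcal B$
of radius $\rho$ around $z$ on which
\[
r<V<\nu,\qquad a^Tb>0,\qquad B\ge\beta,\qquad
v^THv\ge\mu_0|v|^2\ \text{ for all }v\perp b .
\]
For small $\epsilon$, $\ell>0$ on $\mathcal B$, so~\eqref{eq:active}
applies. From $q=a-\lambda(x)b$ we get $Dq\,g=H-b(L_g\lambda)^T$. Since
$q\perp b$, it follows that $q^TDq\,g\,q=q^THq$. Let $L$ bound
$|Dq\,F_0|$ on $\mathcal B$. While a trajectory $x(t)$ stays in
$\mathcal B$,
\[
\frac12\frac{d}{dt}|q|^2\le L|q|-\frac{\mu_0}{\epsilon}|q|^2,
\qquad\text{hence}\qquad
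|q(t)|\le|q(0)|e^{-\mu_0t/\epsilon}+\frac{L\epsilon}{\mu_0}.
\]
Inserting this in~\eqref{eq:active} gives, for some $L'>0$ independent of
$\epsilon$,
\[
|x(t)-x(0)|\le L'(|q(0)|+t),\qquad
D_t(x(0))\ge\beta t-L'\big(|q(0)|^2+\epsilon t\big).
\]
Put $t_0=\rho/(3L')$. Since $q(z)=0$, there is an open ball $U_0$ around
$z$ such that, for all small $\epsilon$, trajectories from $U_0$ stay in
$\mathcal B$ during $[0,t_0]$ and satisfy $D_{t_0}\ge\beta t_0/2$. Take
$\delta=\beta t_0/2$ and $U=U_0\cap\{h>0\}$. This set is nonempty because
$h(z)\ge0$ and $\nabla h(z)\ne0$.
\end{proof}

Thus, apart from the borderline cases $B=0$ and $\mu=0$, second-order
compatibility is equivalent to the existence of a weight for which
$\Delta_\epsilon\to0$ in measure. The converse concerns the CLF inequality
and does not assert that attraction fails. The passage from the
exponential moment~\eqref{eq:moment2} to a tail bound is the one
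customarily applied to Jarzynski's identity~\cite{Jarzynski}.

\begin{remark}[Convergence to the origin with a weight]\label{rem:weight}
Suppose that $h(0)>0$, \eqref{eq:local} holds, $\nu$ is clear, and all
points of $K_\nu\setminus\{0\}$ are second-order compatible. Take $r$ as
in the proof of Corollary~\ref{cor:origin}(i), and choose $R=I$ near
$K_r$. Then, for all small $\epsilon$, $u_{\epsilon,R}$ makes the origin
asymptotically stable and steers almost every point of $K_\nu$ to it.
\end{remark}

\subsection{An Exact Criterion under Full Actuation}

We return to the unweighted controller and take $W=0$. By
Assumption~\ref{as}, $\nabla h\ne0$ on $\{h=0\}$, so this set equals
$\partial\Cc$ and is a $C^2$ hypersurface. If $g(z)$ has rank $n$ at
$z\in\Ic$, then $\nabla V(z)=\lambda\nabla h(z)$ with $\lambda>0$, and
$0\le B(z)=-\lambda\alpha(h(z))$. Hence $z$ is a critical point of
$V|_{\partial\Cc}$. When these points are nondegenerate, neither a weight
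nor admissibility is needed.

\begin{theorem}[Necessary and sufficient condition]\label{thm:full}
Let Assumption~\ref{as} hold with $W=0$ and $n\ge2$, and let $r<\nu$ be
clear levels. Suppose that, for each $z\in\Ic\cap A$, the matrix $g(z)$
has rank $n$ and $z$ is a nondegenerate critical point of
$V|_{\partial\Cc}$. Then, for all small $\epsilon$, almost every point of
$K_\nu$ is attracted under $u_\epsilon$ if and only if $A$ contains no
local minimizer of $V|_\Cc$.
\end{theorem}
\begin{proof}
The set $Z=\Ic\cap A$ is compact and discrete, hence finite. We repeatedly
use that, by Proposition~\ref{prop:key}, $K_s$ is forward invariant for
any given clear level $s$ and all small $\epsilon$.

\emph{Local form.} Near $z\in Z$, take $C^2$ coordinates
$(y,\zeta)\in\real^{n-1}\times\real$ centered at $z$, with $\zeta=h$. At
$z$ we have $\partial_yV=0$ and $\partial_\zeta V=\lambda>0$, and
$H_0=\partial_y^2V(z)$ is invertible. Thus $z$ is a strict local minimizer
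of $V|_\Cc$ if $H_0\succ0$. Otherwise $H_0$ has a negative eigenvalue and
$z$ is not a local minimizer. For small $\epsilon$, $\ell>0$ on a fixed
neighborhood of $z$. Since $\Pi g^T\nabla h=0$, \eqref{eq:active} reads
\begin{equation}\label{eq:normal}
\dot y=F_1-\frac1\epsilon G\,\partial_yV,\qquad
\dot\zeta=-\alpha(\zeta),\qquad
\dot V=B-\frac1\epsilon\partial_yV^TG\,\partial_yV .
\end{equation}
Here $F_1=Dy\,F_0$ is Lipschitz and $G=Dy\,g\Pi g^TDy^T$ is $C^1$. The
matrix $G_0=G(z)$ is positive definite, because $g(z)^T$ is injective and
$\nabla h^T$ and the rows of $Dy$ are linearly independent.

\emph{Necessity.} Let $z\in A$ be a local minimizer. At a compatible
point, some vector $f+gu$ decreases $V$ and, if $h=0$, increases $h$.
Hence $z\in Z$, and the minimizer is strict. Choose a closed ball
$\mathcal B\subset\{r<V<\nu\}$ around $z$, and a clear level $s>V(z)$,
such that $V>s$ on $\partial\mathcal B\cap\Cc$. For small $\epsilon$, the
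set $K_s\cap\mathcal B$ is forward invariant. It has positive volume, and
none of its points is attracted.

\emph{Sufficiency.} Suppose that $H_0$ has a negative eigenvalue for each
$z\in Z$. Fix $\eta>0$ with $H_0G_0H_0\succeq3\eta\|H_0\|I$. Choose a box
$\mathcal N_z=\{|y|\le\rho,\ 0\le\zeta\le\zeta_0\}$ on
which~\eqref{eq:normal} holds, $G\succ0$, and
\[
\|\partial_y(G\,\partial_yV)-G_0H_0\|\le\eta .
\]
Shrinking first $\rho$ and then $\zeta_0$, we also ensure that
$\partial_yV\ne0$ on the shell $\mathcal N_z\cap\{|y|\ge\rho/2\}$. On the
shell, $\dot V\le-c_0/\epsilon$ and $|\dot y|\le L/\epsilon$ for some
$c_0,L>0$ and all small $\epsilon$. Crossing it therefore lowers $V$ by at
least $3\delta$, for some $\delta>0$ independent of $\epsilon$. Decrease
$\delta$ so that the levels $V(z)\pm\delta$ are clear, and let
\[
O_z=\{x\in\mathcal N_z:|y|<\rho/2,\ \zeta<\zeta_0,\ |V-V(z)|<\delta\}.
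\]

We first show that a trajectory that stays in $A$ forever ends up in one
box. By Proposition~\ref{prop:key}, $\dot V\le-c$ on the compact set
$A\setminus\bigcup_zO_z$ for small $\epsilon$. Hence the trajectory visits
some $O_z$ at arbitrarily late times. After the first visit,
$V\le V(z)+\delta$. Since $\zeta$ is nonnegative and nonincreasing in
$\mathcal N_z$, the trajectory can leave the box only by crossing the
shell. It would then remain in $K_{V(z)-\delta}$ and never return to
$O_z$. So it stays in $\mathcal N_z$.

It remains to prove that the closed set $Y_z$ of points whose forward
trajectory stays in $\mathcal N_z$ is null. We use the classical cone
argument for a saddle. Two trajectories in $Y_z$ with equal initial values
of $\zeta$ have equal $\zeta$ at all times. For small $\epsilon$, the
difference $d$ of their $y$ components thus satisfies
$\epsilon\dot d=-G_0H_0d+e$ with $|e|\le2\eta|d|$. Therefore
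\[
\frac{d}{dt}\,d^TH_0d\le-\frac{2\eta\|H_0\|}{\epsilon}|d|^2
\le-\frac{2\eta}{\epsilon}\,|d^TH_0d| .
\]
If $d^TH_0d$ were negative initially, it would tend to $-\infty$, which is
impossible in a bounded box. Fix $v$ with $v^TH_0v<0$. Each line parallel
to $(v,0)$ then meets $Y_z$ at most once, and $Y_z$ is null by Fubini's
theorem. The points that are not attracted lie in
$\bigcup_{z\in Z}\bigcup_{j\in\mathbb N}\phi_j^{-1}(Y_z)$. This set is
null because each $\phi_j$ is locally bi-Lipschitz.
\end{proof}

\section{Examples}

We check the hypotheses by hand in three cases, always with $W=0$ and
$\alpha(s)=s$.

\subsection{The Planar Example of Mestres and Cort\'es}\label{sec:planar}
Let $\dot x=x+u$ in $\real^2$, $V=\frac12|x|^2$, and
$h=x_1^2+(x_2-4)^2-4$. The aligned points of $\Cc$ are $(0,\xi)$ with
$\xi<0$ or $\xi\ge6$. At them,
\begin{equation}\label{eq:ex}
\lambda=\frac{\xi}{2(\xi-4)},\qquad h=(\xi-2)(\xi-6),\qquad
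\tau=1-2\lambda=-\frac4{\xi-4},
\end{equation}
and $B=-\lambda h$. Thus $\Ic=\{(0,6)\}$. This point is an equilibrium for
every $\epsilon$, and it confines \cite[Theorem 5.3]{MC} to $\nu<18$. The
level $18$ is admissible with $\theta=1$, and~\eqref{eq:local} holds with
$\kappa=2$. By Corollary~\ref{cor:origin}(i), given any bounded subset of
$\Cc$, almost all of its points converge to the origin for all small
$\epsilon$.

\subsection{An Underactuated System with a Continuum of Incompatible Points}
Keep the same $h$, let $V=\frac12|x|^2$ on $\real^3$, and consider
\[
(\dot x_1,\dot x_2)=\psi(x)+u,\qquad \dot x_3=-x_3+x_2,
\]
where $\psi$ is any locally Lipschitz map with $\psi(0)=0$. On $\Cc$ we
have $b\ne0$. Where $a=0$, we have $L_fV=-2V$ and $\|L_g^2V\|_*=2$. The
aligned points of $\Cc$ are $(0,\xi,x_3)$ with $\xi<0$ or $\xi\ge6$. They
satisfy~\eqref{eq:ex} and
\[
B=-x_3^2+\xi x_3-\lambda h .
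\]
On the boundary segment $\xi=6$, $0<x_3<6$, we have $B>0$. Every input
with $\dot h\ge0$ strictly increases $V$ there, whatever $\alpha$ is. So
compatibility fails even when it is required only on $\partial\Cc$.

For $\xi<0$, we have $\lambda h\ge\xi^2/2$, so $B\le-V/3$, and $\tau<1$.
For $\xi=6+d$ with $d\ge0$, we have $V\ge18$ and
$B\le\xi^2/4-\lambda h$. This gives
\[
(\xi-4)B\le\tfrac14(6+d)(12-d^2)\le\tfrac14(72+12d-6d^2)<20,
\]
that is, $B+5\tau<0$. Hence the levels below $18$ are clear, and all
others are admissible with $\theta=5$. Points of $\Ic$ satisfy $d^2\le12$
and $0\le x_3\le\xi$, so all large levels are clear. Finally, Young's
inequality gives~\eqref{eq:local} for large $\kappa$. Both parts of
Corollary~\ref{cor:origin} apply, the first one for every large $\nu$.

\subsection{A System That Needs the Weight}
This example shows that admissibility in Theorem~\ref{thm:main} cannot be
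replaced by the condition $\tau<0$ on $\Ic$, and that the weight in
Theorem~\ref{thm:weight}(i) cannot be dropped. In $\real^3$, let
$\varrho=x_1^2+x_2^2$, let $\varphi$ be the polar angle of $(x_1,x_2)$,
and put $\omega=5+\sin2\varphi$. Take
\begin{gather*}
f=\varpi(x)(-x_2,x_1,0),\qquad g_1=(x_1,x_2,0),\qquad g_2=(0,0,1),\\
V=5\varrho+2x_1x_2+x_3^2=\omega\varrho+x_3^2,\qquad
h=(\varrho-2)^2+x_3^4+x_1^2x_3^2-1 .
\end{gather*}
Here $\varpi\ge0$ is smooth and compactly supported, vanishes near the
origin, and is positive on the circle $\Gamma=\{\varrho=3,\ x_3=0\}$. In
$\Cc$, $a$ and $b$ vanish only at the origin, where $k=3$. Thus
Assumption~\ref{as} and~\eqref{eq:local} hold. Outside the support of
$\varpi$, $B=-\lambda h$ at aligned points. Since $\partial\Cc$ is compact,
$\Ic$ is bounded and all large levels are clear.

We check that $\mu=\tau<0$ on $\Ic$. Aligned points with $\varrho=0$ have
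$B=-\lambda h<0$. If $\varrho>0$ and $x_3\ne0$, then $g_1,g_2$ span the
tangent space of the half-plane $\varphi=\text{const}$. In the local
coordinates $(\varrho,x_3^2)$ of that half-plane, $V$ is linear and $h$
has positive definite Hessian. So $H$ is negative definite at such aligned
points. The remaining aligned points of $\Cc$ have $x_3=0$ and
$\varrho\ge3$, with
\[
\lambda=\frac{\omega}{2(\varrho-2)},\qquad
B=2\varpi\varrho\cos2\varphi-\lambda h,\qquad
\tau=2-\frac{\omega\varrho\cos^2\varphi}{\varrho-2}.
\]
There $B\ge0$ implies $\cos^2\varphi\ge1/2$, and then $\tau<0$ because
$\omega\ge4$.

On $\Gamma$ we have $k=0$, $\ell=\lambda>0$ and $u_\epsilon=0$. Hence
$\Gamma$ is a periodic orbit for every $\epsilon$, with some period $t_0$.
Near it, $(\varphi,h,x_3)$ are coordinates, and
\[
\dot h=-h,\qquad
\epsilon\dot x_3=-\big(2-\ell(4x_3^2+2x_1^2)\big)x_3 .
\]
The nontrivial Floquet multipliers are therefore $e^{-t_0}$ and
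$\exp(-\epsilon^{-1}\oint_\Gamma\tau\,d\varphi/\varpi)$. Since $\tau=2$ at
$\varphi=\pi/2$, the integral is positive if $\varpi$ is chosen small
enough near that point. Then $\Gamma$ is exponentially stable under
$u_\epsilon$ for every $\epsilon>0$, and it captures a subset of $\Cc$ of
positive volume. By Remark~\ref{rem:weight}, for each large $\nu$ and
small $\epsilon$, a weighted controller nevertheless steers almost every
point of $K_\nu$ to the origin.

\section{Conclusions}

We have shown that the guaranteed region of attraction of the penalty QP
need not end at the first incompatible point. Between two clear levels, a
balance of incompatibility against curvature on each level yields
attraction from almost every state for small penalty parameter. With a
weight, second-order compatibility is enough, and up to borderline cases
it is also necessary for the integrated CLF inequality to hold in measure.
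Under full actuation and nondegeneracy, constrained local minimizers of
the CLF are the only obstruction for the unweighted controller. The
curvature conditions bring no gain for single-input systems, where
$\Pi=0$. A necessary and sufficient condition for attraction in the
underactuated case, explicit thresholds on the penalty parameter, and the
treatment of input bounds are left open.

\begin{thebibliography}{99}\small

\bibitem{Sontag} E.~D. Sontag, \emph{Mathematical Control Theory}, 2nd ed.
Springer, 1998.

\bibitem{Ames} A.~D. Ames, S.~Coogan, M.~Egerstedt, G.~Notomista,
K.~Sreenath, and P.~Tabuada, ``Control barrier functions: theory and
applications,'' in \emph{European Control Conference}, 2019.

\bibitem{RAT} M.~F. Reis, A.~P. Aguiar, and P.~Tabuada, ``Control barrier
function-based quadratic programs introduce undesirable asymptotically
stable equilibria,'' \emph{IEEE Control Systems Letters}, vol.~5, 2021.

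\bibitem{TD} X.~Tan and D.~V. Dimarogonas, ``On the undesired equilibria
induced by control barrier function based quadratic programs,''
\emph{Automatica}, vol.~159, 2024.

\bibitem{MC} P.~Mestres and J.~Cort\'es, ``Optimization-based safe
stabilizing feedback with guaranteed region of attraction,'' \emph{IEEE
Control Systems Letters}, vol.~7, 2023. Statement numbers refer to
arXiv:2203.12550.

\bibitem{CD} W.~S. Cortez and D.~V. Dimarogonas, ``On compatibility and
region of attraction for safe, stabilizing control laws,'' \emph{IEEE
Transactions on Automatic Control}, vol.~67, 2022.

\bibitem{LCM} Y.~Lin, M.~S. Chong, and C.~Murguia, ``Modified control
barrier function for quadratic program based control design via
sum-of-squares programming,'' arXiv:2504.19796, 2025.

\bibitem{OCAC} P.~Ong, M.~H. Cohen, A.~D. Ames, and J.~Cort\'es,
``Construction of universal safe stabilizing formulas with weighted
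centroid methodology,'' arXiv:2611.29089, 2026.

\bibitem{QFL} T.~Quartz, M.~Fitzsimmons, and J.~Liu, ``A converse control
Lyapunov theorem for joint safety and stability,'' arXiv:2509.12182, 2025.

\bibitem{LF} J.~Liu and M.~Fitzsimmons, ``Computing control
Lyapunov-barrier functions: softmax relaxation and smooth patching with
formal guarantees,'' arXiv:2510.02223, 2025.

\bibitem{MCconv} P.~Mestres and J.~Cort\'es, ``Converse theorems for
certificates of safety and stability,'' arXiv:2406.14823, 2024.

\bibitem{RA} M.~F. Reis and A.~P. Aguiar, ``On the stability of
undesirable equilibria in the quadratic program framework for
safety-critical control,'' arXiv:2402.08027, 2024.

\bibitem{MCDC} P.~Mestres, Y.~Chen, E.~Dall'Anese, and J.~Cort\'es,
``Control barrier function-based safety filters: characterization of
undesired equilibria, unbounded trajectories, and limit cycles,''
arXiv:2501.09289, 2025.

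\bibitem{MMA} P.~Mestres, S.~S. Mousavi, and A.~D. Ames, ``Dynamical
properties of safety filters for linear systems and affine control barrier
functions,'' arXiv:2603.17401, 2026.

\bibitem{Kiss} A.~K. Kiss, P.~Mestres, A.~Bartfai, S.~S. Mousavi, and
A.~D. Ames, ``Regions of attraction of CBF-based safety filters for stable
planar linear systems,'' arXiv:2610.21221, 2026.

\bibitem{KR} D.~E. Koditschek and E.~Rimon, ``Robot navigation functions
on manifolds with boundary,'' \emph{Advances in Applied Mathematics},
vol.~11, 1990.

\bibitem{PKR} S.~Paternain, D.~E. Koditschek, and A.~Ribeiro, ``Navigation
functions for convex potentials in a space with convex obstacles,''
arXiv:1605.00638, 2016.

\bibitem{Rantzer} A.~Rantzer, ``A dual to Lyapunov's stability theorem,''
\emph{Systems \& Control Letters}, vol.~42, no.~3, pp.~161--168, 2001.

\bibitem{ZNV} A.~Zheng, S.~S.~K.~S. Narayanan, and U.~Vaidya, ``Safe
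navigation using density functions,'' arXiv:2306.15830, 2023.

\bibitem{MNV} J.~Moyalan, S.~S.~K.~S. Narayanan, and U.~Vaidya, ``Control
density function for robust safety and convergence,'' arXiv:2407.05133,
2024.

\bibitem{Jankovic} M.~Jankovic, ``Robust control barrier functions for
constrained stabilization of nonlinear systems,'' \emph{Automatica},
vol.~96, 2018.

\bibitem{Xu} X.~Xu, ``Constrained control of input-output linearizable
systems using control sharing barrier functions,'' \emph{Automatica},
vol.~87, 2018.

\bibitem{Jarzynski} C.~Jarzynski, ``Nonequilibrium equality for free
energy differences,'' \emph{Physical Review Letters}, vol.~78, 1997.

\end{thebibliography}
\end{document}
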